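\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\cov}{cov}
\DeclareMathOperator*{\ave}{ave}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nps}[1]{\|#1\|_{\psi}}
\newcommand{\IF}{\mathrm{IF}}

\begin{document}

\begin{frontmatter}
\title{The Davies--Gather Breakdown Bound for Scatter Is Attained at All Nondegenerate Distributions at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If a hyperplane carries a fraction $\Delta$ of a distribution, no affine equivariant scatter functional has a total variation breakdown point above $(1-\Delta)/2$ there. Standard high breakdown methods, including the Projection Congruent Subset (PCS), reach this bound only for the value of $\Delta$ to which they are tuned. In every dimension, we construct one affine equivariant functional of location and scatter that reaches it at every distribution not concentrated on a hyperplane. At each of these distributions it has a bounded influence function and is asymptotically normal, with no further assumption. We also extend PCS so that its scatter estimate has the maximal finite sample breakdown point at every sample not contained in a hyperplane. We give no fast algorithm for either construction.
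\end{abstract}
\begin{keyword}
breakdown point \sep general position \sep affine equivariance \sep asymptotic normality.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A robust fit should survive as many outliers as the data allow. How many that is depends on the data. Binary variables, counts and replicated measurements put many observations on a common hyperplane, and only the remaining observations say anything about the spread across it.

The usual measure of resistance is the finite sample breakdown point \citep{DH83}. For $n$ points in general position in $\R^p$, the breakdown point of an affine equivariant scatter estimator is at most $\lfloor(n-p+1)/2\rfloor/n$ \citep{D87}. Several estimators attain this value \citep{D87,LR91,T94}, and \citet{SOV14} showed that the PCS estimator of \citet{VS14} is one of them. Without general position, the bounds are those of \citet{DG05}; see also \citet{D93}. They are
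\begin{equation}\label{eq:DG}
\frac1n\left\lfloor\frac{n-\kappa(X)+1}{2}\right\rfloor
\qquad\text{and}\qquad
\frac{1-\Delta(P)}{2}
\end{equation}
at a sample $X$ and at a distribution $P$, respectively. Here $\kappa(X)$ is the largest number of observations on a hyperplane, and $\Delta(P)$ is the supremum of the masses of hyperplanes. We call $X$ or $P$ \emph{nondegenerate} if it is not concentrated on a hyperplane. The objective of this paper is to attain \eqref{eq:DG} at all nondegenerate samples and distributions with a single procedure.

For $p=1$, \citet[Section 5]{DG05} did so by modifying the median absolute deviation. This is the closest earlier result, and we know of no counterpart for $p\geqslant2$. The minimum covariance determinant (MCD) estimator with subset size $h>\kappa(X)$ has breakdown point $\min\{n-h+1,h-\kappa(X)\}/n$ \citep[see][]{HDR18}. It attains \eqref{eq:DG} if $h$ is tuned to $\kappa(X)$, as is done for regression with replicated designs \citep{M95,MC96}. But $\kappa(X)$ belongs to the uncontaminated sample, which is not observed.

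A second long-standing goal is to combine high breakdown with regular asymptotics away from a model. \citet{D98} treats this for $p=1$. In higher dimensions, the $t$-functionals are smooth on a large set of distributions \citep{DSW09}, but their breakdown point is at most $1/(p+1)$. The limit theory of the MCD needs assumptions on a density and on uniqueness \citep{CL12}.

We prove the following for every $p\geqslant1$.
\begin{enumerate}
\item PCS has an extension beyond general position that attains the first bound in \eqref{eq:DG} at every nondegenerate sample (Theorem~\ref{th:pcs}).
\item One affine equivariant functional $T$ of location and scatter attains both bounds at every nondegenerate sample and distribution. It does so for total variation and for a weak metric that uses only univariate projections. It is also optimal for added outliers and for gross error contamination (Theorems~\ref{th:main} and~\ref{th:values}).
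\item For the slab and halfspace metrics, $T$ has breakdown point at least $(1-\Delta(P))/3$ and $(1-\Delta(P))/6$. No affine equivariant functional achieves a larger constant at all $P$ (Theorem~\ref{th:values}).
\item At every nondegenerate distribution, $T$ has a bounded influence function and is asymptotically normal at rate $\sqrt n$, with a possibly singular limiting covariance (Theorem~\ref{th:clt}).
\end{enumerate}
Optimality refers to scatter, and hence to the joint fit. We do not claim it for location alone, where the upper bound needs extra conditions \citep{R05}.

The paper is organized as follows. Section~\ref{s2} extends the PCS criterion. Section~\ref{s3} defines the breakdown points and recalls their upper bounds. Section~\ref{s4} treats the extended PCS estimator, and Section~\ref{s5} constructs and studies $T$.

\section{The quorum PCS criterion}\label{s2}

Let $Y=(y_1,\dots,y_N)$ be a nondegenerate sample in $\R^p$, in which repeated points are allowed. For a hyperplane $\pi$, let $d_i(\pi)$ be the distance from $y_i$ to $\pi$, and let $O(\pi)=\{i:d_i(\pi)>0\}$.

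\begin{definition}
A set $H\subseteq\{1,\dots,N\}$ is a \emph{quorum} if
\[
|H\cap O(\pi)|>|O(\pi)|/2\quad\text{for every hyperplane }\pi .
\]
It is \emph{minimal} if no proper subset of it is a quorum.
\end{definition}

The whole sample is a quorum, and every quorum spans $\R^p$ affinely. Along each hyperplane we use the coverage
\[
h(\pi)=N-|O(\pi)|+\lfloor|O(\pi)|/2\rfloor+1,
\]
which counts the observations on $\pi$ and a strict majority of the others. Let $B(H)$ be the set of hyperplanes spanned by $p$ affinely independent members of $H$. With $d_{(i)}(\pi)$ denoting the ordered distances, the incongruence index of a quorum is
\begin{equation}\label{eq:I}
I(H)=\ave_{\pi\in B(H)}I(H,\pi),\qquad
I(H,\pi)=\log\frac{\ave_{i\in H}d_i^2(\pi)}{\ave_{i\leqslant h(\pi)}d_{(i)}^2(\pi)} .
\end{equation}
Both averages in the ratio are positive. Let $H^*$ minimize $I(H)$ over the minimal quorums. The \emph{quorum PCS estimator} is
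\[
(t^*(Y),S^*(Y))=\Big(\ave_{i\in H^*}y_i,\ \cov_{i\in H^*}y_i\Big).
\]
If there are several minimizers, we average their fits. Throughout, the divisor of a covariance is the number of points.

Suppose that $Y$ is in general position, that is, $\kappa(Y)=p$, and put $h=\lceil(N+p+1)/2\rceil$. A set with at least $h$ members is a quorum, since $h-k>(N-k)/2$ for $k\leqslant p$. Conversely, a hyperplane through $p$ members of a quorum $H$ shows that $|H|-p>(N-p)/2$, so $|H|\geqslant h$. The minimal quorums are therefore the $h$-subsets. Also $h(\pi)=h$ for $\pi\in B(H)$. Thus \eqref{eq:I} is the original PCS criterion in this case.

\subsection{Illustrative example}

Take 100 bivariate observations. The first variable is 0 for fifty of them and 1 for the others, and the second variable has no repeated values. Then $\kappa(X)=50$, so \eqref{eq:DG} equals $25/100$.

With the default $h=52$, two outliers suffice to break PCS and the MCD. Moving two points from one of the two lines to the other creates an exact fit and a singular scatter estimate. With $h=76$ the MCD attains $25/100$ here, but its breakdown point in general position drops from $49/100$ to $25/100$.

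One might try $h=\lceil(n+\kappa(Y)+1)/2\rceil$, computed from the observed sample $Y$. Move 17 points from one line to remote positions on the other. Then $\kappa(Y)=67$ and $h=84$. Only 83 genuine points remain, so every $h$-subset contains a remote point.

Those 83 points do form a quorum. Off any line there are at least 33 of them, against at most 17 outliers. Theorem~\ref{th:pcs} shows that quorum PCS has breakdown point $25/100$ here and keeps $49/100$ in general position.

\section{Breakdown points}\label{s3}

We work with finite Borel measures $P$ on $\R^p$ and identify a sample with its counting measure. Write $|P|=P(\R^p)$ and
\[
u(P)=\inf_\pi P(\R^p\setminus\pi),
\]
where $\pi$ ranges over hyperplanes. Thus $u(X)=n-\kappa(X)$ for a sample and $u(P)=1-\Delta(P)$ for a distribution. A measure is nondegenerate exactly when $u(P)>0$. Indeed, the support of a nondegenerate measure contains $p+1$ affinely independent points, and no hyperplane meets sufficiently small balls around all of them.

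Let $\Theta$ be the convex set of pairs $\theta=(t,S)$ with $t\in\R^p$ and $S$ positive definite. An invertible affine map $g(x)=Ax+b$ acts on $\Theta$ by $g\theta=(At+b,ASA')$, and on measures by taking images. A \emph{functional} maps measures $P$ to $\Theta$ and depends only on $P/|P|$. It is \emph{affine equivariant} if it commutes with every such $g$.

\begin{definition}
A functional is \emph{bounded} on a family of measures if it is defined on the family and its values lie in a compact subset of $\Theta$. Given neighbourhoods indexed by $\varepsilon$, its \emph{breakdown point} is the infimum of the $\varepsilon$ for which it is not bounded on the neighbourhood.
\end{definition}

Boundedness means that $\|t\|$, the largest eigenvalue of $S$ and the reciprocal of its smallest eigenvalue all stay bounded.

At a sample of size $n$, we either \emph{replace} at most $c$ points, with $\varepsilon=c/n$, or \emph{add} at most $c$ points, with $\varepsilon=c/(n+c)$. At a distribution $P$, we use the \emph{gross error} neighbourhood $\{(1-\varepsilon)P+\varepsilon G\}$, with $G$ an arbitrary distribution, or a ball of distributions for one of four metrics. The first is $D_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$ over Borel sets. The others are
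\[
D_k(P,Q)=\sup_{\ell,\,E}|P(\ell\in E)-Q(\ell\in E)|,
\]
where $\ell:\R^p\to\R$ is affine and $E$ is a half-line ($k=1$), an interval ($k=2$), or a union of two intervals ($k=3$). Endpoints may be included or not. Thus $D_1$ is the halfspace metric and $D_2$ is the slab metric.

The next lemma is proved by the argument of \citet{D87} and \citet{DG05}, which we include for completeness.

\begin{lemma}\label{lem:upper}
At a nondegenerate sample or distribution, the breakdown points of an affine equivariant functional are at most the following:
\begin{equation}\label{eq:table}
\begin{array}{ll}
\text{replacement:}&\lfloor(n-\kappa(X)+1)/2\rfloor/n,\\
\text{addition:}&(n-\kappa(X))/(2n-\kappa(X)),\\
\text{gross error:}&(1-\Delta(P))/(2-\Delta(P)),\\
D_{TV}\text{ and }D_3\text{:}&(1-\Delta(P))/2.
\end{array}
\end{equation}
The first two bounds also hold for estimators defined only on samples.
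\end{lemma}

\begin{proof}
Fix a hyperplane $\pi$ with unit normal $e$. Write the sample or distribution as $P_\pi+\nu$, where $P_\pi$ is its restriction to $\pi$. Let $g_\sigma$ fix $\pi$ pointwise and stretch by $\sigma>0$ along $e$. For measures $\nu_1,\nu_2$, put
\[
Q_\sigma=P_\pi+\nu_1+g_\sigma\nu_2,\qquad
Q'_\sigma=g_\sigma^{-1}Q_\sigma=P_\pi+g_\sigma^{-1}\nu_1+\nu_2 .
\]
Equivariance gives $e'S(Q_\sigma)e=\sigma^2e'S(Q'_\sigma)e$, so the functional is not bounded on both families. For replacement, split the points of $\nu$ as evenly as possible into $\nu_1$ and $\nu_2$. For addition and gross error, take $\nu_1=\nu_2=\nu$. For $D_{TV}$ and $D_3\leqslant D_{TV}$, take $\nu_1=\nu_2=\nu/2$. Finally, take the infimum over $\pi$.
\end{proof}

In this proof $S(Q_\sigma)$ and $S(Q'_\sigma)$ agree in directions parallel to $\pi$. For $p\geqslant2$, the bounds therefore also hold when breakdown is defined by the condition number of $S$, as in \citet{SOV14}.

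\section{Finite sample breakdown point of quorum PCS}\label{s4}

We first record the properties of quorums that take the place of general position. Put $s(\pi)=d_{(h(\pi))}(\pi)$, the upper median of the nonzero distances to $\pi$.

\begin{lemma}\label{lem:quorum}
Let $H$ and $H'$ be quorums of a nondegenerate sample of size $N$, and let $\pi$ be a hyperplane.
\begin{enumerate}
\item[(a)] $H\cap H'$ contains $p+1$ affinely independent observations.
\item[(b)] $H$ has a member with $0<d_i(\pi)\leqslant s(\pi)$ and a member with $d_i(\pi)\geqslant s(\pi)$.
\item[(c)] The denominator in \eqref{eq:I} lies in $[s^2(\pi)/N,s^2(\pi)]$, and $I(H,\pi)\geqslant-\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}
A strict majority of $O(\pi)$ meets every set that contains at least half of $O(\pi)$. This gives (b). It also shows that $H\cap H'$ lies in no hyperplane, which is (a). The denominator averages at most $N$ nonnegative terms, the largest being $s^2(\pi)$. By (b), the numerator is at least $s^2(\pi)/N$. This gives (c).
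\end{proof}

We can now follow the scheme of \citet{SOV14}: a genuine subset has a bounded index, whereas a subset with a remote point does not.

\begin{theorem}\label{th:pcs}
Let $X$ be a nondegenerate sample of size $n$. Quorum PCS is bounded on the family of samples obtained from $X$ by deleting $c_1$ points and inserting $c_2$ arbitrary points, where
\[
c_1+c_2<n-\kappa(X).
\]
It is affine equivariant, and its replacement and addition breakdown points equal the bounds in \eqref{eq:table}.
\end{theorem}

\begin{proof}
Let $Y$ be such a sample, of size $N<2n$, and let $G$ index the points retained from $X$. Off any hyperplane there are at least $n-\kappa(X)-c_1>c_2$ members of $G$. Hence $Y$ is nondegenerate and $G$ is a quorum. Let $G_0\subseteq G$ be a minimal quorum.

Only finitely many hyperplanes are spanned by points of $X$. Let $d_-$ and $d_+$ be the smallest and largest nonzero distances from a point of $X$ to one of them. Lemma~\ref{lem:quorum}(b), applied to $G$, gives $d_-\leqslant s(\pi)\leqslant d_+$ for each of these hyperplanes. By Lemma~\ref{lem:quorum}(c),
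\[
I(H^*)\leqslant I(G_0)\leqslant k:=\log(2nd_+^2/d_-^2).
\]
The numbers $I(H^*,\pi)+\log(2n)$ are nonnegative, and there are at most $\binom{2n}{p}$ of them. Consequently,
\[
I(H^*,\pi)\leqslant k':=\binom{2n}{p}\big(k+\log(2n)\big)\qquad\text{for all }\pi\in B(H^*).
\]

By Lemma~\ref{lem:quorum}(a), $H^*\cap G$ contains the vertices of a nondegenerate simplex. Each of its $p+1$ facet hyperplanes $\pi$ belongs to $B(H^*)$ and is spanned by points of $X$. Therefore
\[
d_i^2(\pi)\leqslant2n\,d_+^2e^{k'}\qquad\text{for all }i\in H^*.
\]
This bounds the barycentric coordinates of the members of $H^*$ with respect to the simplex. As $X$ has finitely many simplices, $t^*(Y)$ and the largest eigenvalue of $S^*(Y)$ are bounded in terms of $X$ alone. Moreover, $S^*(Y)$ dominates $(p+1)/(2n)$ times the covariance of the vertices, which bounds its smallest eigenvalue from below.

These bounds hold for every minimizer, and so for their average. Equivariance is checked in Appendix~1, and Lemma~\ref{lem:upper} completes the proof.
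\end{proof}

\section{Breakdown point at every distribution}\label{s5}

The bounds in the last proof deteriorate with $n$, so they say nothing about distributions. We keep two ingredients. One is the median of the nonzero distances to a hyperplane. The other is the use, as in PCS, of an index that does not depend on scale.

The estimating function of that median is
\[
\psi(s)=\begin{cases}0,&s=0,\\-1,&0<|s|\leqslant1,\\1,&|s|>1.\end{cases}
\]
For a finite signed measure $\nu$, define
\[
\nps{\nu}=\sup_\ell\Big|\int\psi(\ell(x))\,d\nu(x)\Big|,
\]
where $\ell$ ranges over all affine functions, including constants. This seminorm is affine invariant. It is at least $|\nu(\R^p)|$ and at most the total variation norm of $\nu$. We write $Q_m$ for the empirical distribution of $m$ independent draws from a distribution $Q$.

\begin{lemma}\label{lem:norm}
(a) For finite measures, $|u(P)-u(Q)|\leqslant\nps{P-Q}$.

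(b) There is a constant $C_p$ such that $\mathbb E\nps{Q_m-Q}\leqslant C_p/\sqrt m$ for every distribution $Q$ on $\R^p$ and every $m$.
\end{lemma}

\begin{proof}
As $s\to\infty$, $\psi(s\ell)$ tends boundedly to the indicator of $\{\ell\neq0\}$. This gives (a). The sets $\{|\ell|>1\}$ and $\{0<|\ell|\leqslant1\}$ are Boolean combinations of at most four halfspaces, so they form a Vapnik--Chervonenkis class. For such a class, the expected supremum of $|Q_m-Q|$ is at most $C/\sqrt m$, with $C$ depending only on its dimension \citep[Theorems 2.6.4 and 2.14.1]{VW96}. The required measurability holds because the indicators are jointly Borel in $x$ and the coefficients of $\ell$. This gives (b).
\end{proof}

By Lemma~\ref{lem:norm}, any measure can be approximated by a finite configuration with almost the same value of $u$. We grade these configurations by an affine invariant index.

\begin{definition}
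A \emph{template} is a nondegenerate measure $\mu=\omega\sum_{i=1}^m\delta_{z_i}$ with $\omega>0$. Its \emph{fit} is $\theta(\mu)=(\ave_iz_i,\cov_iz_i)$. It belongs to $\mathcal Z_j$ if $m\leqslant j$ and the ratio of any two nonzero volumes of $p$-simplices with vertices among the $z_i$ is at most $j$.
\end{definition}

The classes $\mathcal Z_j$ increase with $j$ and together contain every template. For two simplices with a common facet, the volume ratio is a ratio of distances to a hyperplane, like those in \eqref{eq:I}.

To compare fits, put
\[
M(t,S)=\begin{pmatrix}1&t'\\t&S+tt'\end{pmatrix},
\]
and let $\rho(\theta,\theta')$ be the least $r\geqslant0$ with $e^{-r}M(\theta)\preceq M(\theta')\preceq e^rM(\theta)$. This is an affine invariant metric on $\Theta$ whose closed balls are compact.

The following lemma is the main step. It says that templates of a given grade with very different fits can be told apart along a single projection.

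\begin{lemma}\label{lem:pair}
For each $j$ there is $R_j<\infty$ such that, for all $\mu,\mu'\in\mathcal Z_j$,
\begin{equation}\label{eq:close}
\nps{\mu-\mu'}<u(\mu)+u(\mu')
\end{equation}
implies $\rho(\theta(\mu),\theta(\mu'))\leqslant R_j$.
\end{lemma}

\begin{proof}
Suppose that $\mu_k,\mu'_k\in\mathcal Z_j$ satisfy \eqref{eq:close} and that $\rho(\theta(\mu_k),\theta(\mu'_k))\to\infty$. We pass to subsequences freely. Call a configuration standardized if its fit is $(0,I_p)$. By invariance, we may assume that the configuration $Z_k=(z_{k,i})_i$ of $\mu_k$ is standardized. Write that of $\mu'_k$ as $g_kW_k$, with $W_k$ standardized and $g_k$ an invertible affine map. Standardized configurations of at most $j$ points are bounded. We may thus assume that the sizes are constant, that $Z_k\to Z=(z_i)_i$ and that $W_k\to W$. The limits are standardized, hence nondegenerate.

The largest simplex volume in $Z_k$ has a positive limit. By the definition of $\mathcal Z_j$, the nonzero volumes are therefore bounded away from zero. So for large $k$, the same index sets give affine bases in $Z_k$ and in $Z$. A subset is affinely independent exactly when it extends to a basis, so the independent index sets agree as well. The same holds for $W_k$ and $W$. In particular,
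\begin{equation}\label{eq:kappa}
\kappa(Z_k)=\kappa(Z),\qquad\kappa(W_k)=\kappa(W).
\end{equation}
We distinguish three cases, measuring affine maps by the Euclidean norm of their coefficients.

\emph{Case 1: $g_k$ has a bounded subsequence.} Let $g_k\to g$. The map $g$ is singular, since otherwise $\theta(\mu'_k)$ would converge in $\Theta$. Choose a nonconstant affine $\ell$ with $\ell\circ g=0$, scaled so that its nonzero values on $Z$ have modulus at least 2.

Let $F=\{i:\ell(z_i)=0\}$. Take a maximal affinely independent subset $F_0$ of $F$ and extend it to an affine basis $F_1$ of $Z$. Define the affine function $\ell_k$ by $\ell_k(z_{k,i})=\ell(z_i)$ for $i\in F_1$. Then $\ell_k\to\ell$. For $i\in F$, the point $z_{k,i}$ lies in the affine hull of the points of $Z_k$ indexed by $F_0$, so $\ell_k(z_{k,i})=0$.

For large $k$, every value of $\ell_k$ on $Z_k$ is thus zero or exceeds 1 in modulus. Its values on $g_kW_k$ tend to zero. Since $\ell_k$ is nonconstant,
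\[
\int\psi(\ell_k)\,d(\mu_k-\mu'_k)=\mu_k(\ell_k\neq0)+\mu'_k(\ell_k\neq0)\geqslant u(\mu_k)+u(\mu'_k).
\]
This contradicts \eqref{eq:close}.

\emph{Case 2: $g_k^{-1}$ has a bounded subsequence.} Apply $g_k^{-1}$ to both templates and exchange their roles. This reduces to Case 1.

\emph{Case 3: $\|g_k\|\to\infty$ and $\|g_k^{-1}\|\to\infty$.} Some coordinate function $f$ satisfies $\|f\circ g_k\|\to\infty$. Put $\ell_k=sf/\|f\circ g_k\|$ with $s>0$. Then $\ell_k\to0$, and $\ell_k\circ g_k$ tends to a nonzero affine function $\ell$. Choose $s$ so that the nonzero values of $\ell$ on $W$ have modulus at least 2. By adding constants that tend to zero, arrange that $\ell_k$ has no zero on $Z_k$.

For large $k$, $\psi(\ell_k)=-1$ on all of $Z_k$. The function $\ell$ has at most $\kappa(W)$ zeros on $W$. By \eqref{eq:kappa}, $\psi(\ell_k)=1$ on a set of $\mu'_k$-mass at least $u(\mu'_k)$. Hence
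\[
\nps{\mu_k-\mu'_k}\geqslant2u(\mu'_k)-|\mu'_k|+|\mu_k| .
\]
The same argument for $g_k^{-1}$ gives
\[
\nps{\mu_k-\mu'_k}\geqslant2u(\mu_k)-|\mu_k|+|\mu'_k| .
\]
The average of these two inequalities contradicts \eqref{eq:close}.
\end{proof}

We now construct $T$. In the spirit of minimum distance estimation \citep{DL88}, we look for templates of low grade with $\nps{Q-\mu}<u(\mu)$. To obtain a smooth functional, we average the acceptable fits with weights that are themselves averaged over resamples, as in bagging \citep[see][]{BY02}.

For a distribution $Q$ and $\theta\in\Theta$, let $\phi_j(\theta,Q)$ be the supremum of 0 and all the numbers
\[
u(\mu)-\nps{Q-\mu},\qquad\mu\in\mathcal Z_j,\quad\rho(\theta(\mu),\theta)<1 .
\]
By Lemma~\ref{lem:norm}(a), $0\leqslant\phi_j\leqslant u(Q)\leqslant1$. Also, $\phi_j$ is 1-Lipschitz in $Q$ for $\nps{\cdot}$. Fix integers $m_j\geqslant(jC_p)^2$ and put
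\[
V_j(\theta,Q)=\mathbb E\,\phi_j(\theta,Q_{m_j}).
\]
Lemma~\ref{lem:norm}(b) gives $|V_j-\phi_j|\leqslant1/j$. Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that is 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. The weights $w_j=\chi(jV_j)$ then satisfy
\begin{equation}\label{eq:w}
w_j>0\ \Rightarrow\ \phi_j>0,\qquad\qquad\phi_j\geqslant3/j\ \Rightarrow\ w_j=1 .
\end{equation}

Let $d\theta$ be the affine invariant measure on $\Theta$ proportional to $(\det S)^{-(p+2)/2}\,dt\,dS$. Normalize it so that every open $\rho$-ball of radius 1 has measure 2. Put
\[
N_j(Q)=\int w_j(\theta,Q)\,d\theta,\qquad L_j(Q)=\int\theta\,w_j(\theta,Q)\,d\theta .
\]
These integrals are finite: any two templates that make $\phi_j(\cdot,Q)$ positive satisfy \eqref{eq:close}, so $w_j(\cdot,Q)$ vanishes outside a compact set. Finally, define
\begin{equation}\label{eq:T}
T(Q)=\frac{\sum_j\alpha_j(Q)L_j(Q)}{\sum_j\alpha_j(Q)N_j(Q)},\qquad
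\alpha_j=1-\chi(N_1+\dots+N_{j-1}).
\end{equation}
The factors $\alpha_j$ switch off the higher grades once the lower ones have supplied enough weight. For a finite measure, put $T(Q)=T(Q/|Q|)$. Write $\mathcal B(P,r)$ for the set of finite measures $Q$ with $\nps{Q-P}\leqslant r$.

\begin{theorem}\label{th:main}
The functional $T$ is defined at every nondegenerate finite measure and is affine equivariant. For every such measure $P$ and every $0\leqslant r<u(P)$, it is bounded on $\mathcal B(P,r)$.
\end{theorem}

\begin{proof}
Put $\eta=(u(P)-r)/3$. By Lemma~\ref{lem:norm}(b), some multiple $\mu_0$ of an empirical distribution satisfies $\nps{\mu_0-P}\leqslant\eta$. By Lemma~\ref{lem:norm}(a), $u(\mu_0)\geqslant u(P)-\eta>0$, so $\mu_0$ is a template. Choose $J\geqslant6|P|/\eta$ such that $\mu_0\in\mathcal Z_J$. Let $K$ be the closed $\rho$-ball of radius $R_J+1$ around $\theta(\mu_0)$.

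Let $Q\in\mathcal B(P,r)$. Then $0<|Q|\leqslant2|P|$. Put $\bar Q=Q/|Q|$ and $\bar\mu=\mu_0/|Q|$. The template $\bar\mu$ belongs to $\mathcal Z_J$, has the same fit as $\mu_0$, and satisfies
\begin{equation}\label{eq:margin}
u(\bar\mu)-\nps{\bar Q-\bar\mu}\geqslant\frac{u(P)-r-2\eta}{|Q|}\geqslant\frac{\eta}{2|P|}\geqslant\frac3J .
\end{equation}
This has three consequences.

(i) \emph{Only the terms $j\leqslant J$ occur in \eqref{eq:T}.} By \eqref{eq:w} and \eqref{eq:margin}, $w_J(\cdot,\bar Q)=1$ on the open unit ball around $\theta(\mu_0)$. So $N_J\geqslant2$, and $\alpha_j=0$ for $j>J$.

(ii) \emph{The denominator in \eqref{eq:T} is at least 1.} Let $j_0\leqslant J$ be the first index with $N_1+\dots+N_{j_0}>1$. Then $\alpha_j=1$ for all $j\leqslant j_0$.

(iii) \emph{For $j\leqslant J$, the weight $w_j(\cdot,\bar Q)$ vanishes outside $K$.} If $w_j(\theta,\bar Q)>0$, there is $\mu\in\mathcal Z_j\subseteq\mathcal Z_J$ with $\nps{\bar Q-\mu}<u(\mu)$ and $\rho(\theta(\mu),\theta)<1$. By \eqref{eq:margin} and the triangle inequality, $\mu$ and $\bar\mu$ satisfy \eqref{eq:close}. Lemma~\ref{lem:pair} gives $\theta\in K$.

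Thus $T(Q)$ is defined and lies in the convex hull of $K$. This is a compact subset of $\Theta$ that does not depend on $Q$. Equivariance and measurability are checked in Appendix~1.
\end{proof}

Theorem~\ref{th:main} covers all the neighbourhoods of Section~\ref{s3} at once.

\begin{theorem}\label{th:values}
(a) At every nondegenerate sample and distribution, the breakdown points of $T$ equal the bounds in \eqref{eq:table}.

(b) At every nondegenerate distribution $P$, the breakdown point of $T$ is at least $(1-\Delta(P))/3$ for $D_2$ and at least $(1-\Delta(P))/6$ for $D_1$.

(c) In every dimension, no affine equivariant functional satisfies (b) with a larger constant in place of $1/3$ or of $1/6$.
\end{theorem}

\begin{proof}
Deleting $c_1$ points and inserting $c_2$ changes a counting measure by at most $c_1+c_2$ in $\nps{\cdot}$. The measure $(1-\varepsilon)P+\varepsilon G$ is proportional to a member of $\mathcal B(P,\varepsilon/(1-\varepsilon))$. If $\nu=P-Q$ is a difference of distributions, then $\nu(\R^p)=0$, so
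\[
\int\psi(\ell)\,d\nu=-\nu(-1\leqslant\ell\leqslant1)-\nu(-1\leqslant\ell<0)-\nu(0<\ell\leqslant1).
\]
It follows that
\[
\nps{P-Q}\leqslant2D_3\leqslant2D_{TV},\qquad\nps{P-Q}\leqslant3D_2\leqslant6D_1 .
\]
Theorem~\ref{th:main} and Lemma~\ref{lem:upper} now give (a) and (b).

For (c), let $g_\sigma$ multiply the first coordinate by $\sigma\geqslant0$, and let $\Phi_\sigma$ be the image of the standard normal distribution under $g_\sigma$. Put $P=(\Phi_0+\Phi_1)/2$. Then $\Delta(P)=1/2$ and $\Delta(\Phi_1)=0$. We claim that
\begin{equation}\label{eq:ex}
D_2(P,\Phi_\sigma)\leqslant1/2,\qquad D_1(P,\Phi_\sigma)\leqslant1/4\qquad(0<\sigma<1).
\end{equation}
It suffices to consider linear $\ell$. Under $\Phi_\sigma$, such a function is centred normal, with a variance that is nondecreasing in $\sigma$. Write $q_\sigma=\Phi_\sigma(\ell\in E)$. We must bound $|(q_0+q_1)/2-q_\sigma|$.

If the interval $E$ contains 0, then $q_\sigma$ is monotone in $\sigma$, so the difference is at most $|q_0-q_1|/2\leqslant1/2$. Otherwise all three probabilities lie in $[0,1/2]$, with the same conclusion. For a half-line not containing 0, they are monotone and lie in $[0,1/2]$, which gives $1/4$. The other half-lines follow by taking complements. This proves \eqref{eq:ex}.

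Now put $F_\sigma=(2P+\Phi_\sigma)/3$. By \eqref{eq:ex} and the invariance of $D_2$,
\[
D_2(F_\sigma,P)\leqslant\frac16=\frac{1-\Delta(P)}3,\qquad
D_2(g_\sigma^{-1}F_\sigma,\Phi_1)\leqslant\frac13=\frac{1-\Delta(\Phi_1)}3 .
\]
For $D_1$ both bounds are halved. A functional with a larger constant would be bounded on all $F_\sigma$ and all $g_\sigma^{-1}F_\sigma$. This is impossible, since $S_{11}(F_\sigma)=\sigma^2S_{11}(g_\sigma^{-1}F_\sigma)$ and $\sigma$ can tend to 0.
\end{proof}

The protection is uniform in the sample size. Given a distribution $P$ and $\varepsilon<(1-\Delta(P))/2$, replacing at most $\varepsilon n$ of $n$ independent draws leaves the empirical distribution within $2\varepsilon+\nps{P_n-P}$ of $P$. With probability tending to one, all the resulting fits therefore lie in one compact set that does not depend on $n$.

We next show that $T$ is regular throughout each ball of Theorem~\ref{th:main}. No moments, density, symmetry or uniqueness condition is needed.

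\begin{theorem}\label{th:clt}
Let $P$ be a nondegenerate finite measure and let $0\leqslant r<u(P)$. There is $C<\infty$ such that, for every distribution $Q\in\mathcal B(P,r)$, the influence function $\IF(\cdot\,;Q)$ of $T$ exists, has mean zero under $Q$, and is bounded in norm by $C$. Moreover:
\begin{enumerate}
\item[(a)] for every distribution $Q'\in\mathcal B(P,r)$,
\[
\Big\|T(Q')-T(Q)-\int\IF(x;Q)\,dQ'(x)\Big\|\leqslant C\,D_{TV}(Q,Q')^2;
\]
\item[(b)] for independent $x_1,\dots,x_n\sim Q$ and $s>0$, with probability at least $1-C/s-C/\sqrt n$, the fit $T(Q_n)$ is defined and
\[
\Big\|T(Q_n)-T(Q)-\frac1n\sum_{i=1}^n\IF(x_i;Q)\Big\|\leqslant\frac sn .
\]
\end{enumerate}
In particular, for every nondegenerate distribution $Q$, $\sqrt n\,(T(Q_n)-T(Q))$ converges to a centred, possibly singular, normal distribution.
\end{theorem}

\begin{proof}
Choose $r'\in(r,u(P))$, and take $J$ and $K$ from the proof of Theorem~\ref{th:main} for the radius $r'$. All constants below depend only on $P$, $r$ and $r'$.

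Let $Q,Q'$ be distributions in $\mathcal B(P,r')$. By (i)--(iii), the vector $(N_j,L_j)_{j\leqslant J}$ consists of integrals over $K$ and stays in a compact set on which the denominator of \eqref{eq:T} is at least 1. On that set, \eqref{eq:T} agrees with a smooth, compactly supported function of this vector. Put $\xi_j(\theta)=V_j(\theta,Q')-V_j(\theta,Q)$. Taylor's formula for that function and for $\chi$, together with the Cauchy--Schwarz inequality, gives
\begin{equation}\label{eq:taylor}
\Big\|T(Q')-T(Q)-\sum_{j\leqslant J}\int_K\Gamma_j(\theta;Q)\,\xi_j(\theta)\,d\theta\Big\|
\leqslant C\sum_{j\leqslant J}\int_K\xi_j(\theta)^2\,d\theta .
\end{equation}
Here the coefficients $\Gamma_j(\theta;Q)$ are uniformly bounded and do not depend on $Q'$.

In Appendix~2 we show that
\begin{equation}\label{eq:V}
\xi_j(\theta)=\int v_j(\theta,x;Q)\,dQ'(x)+\zeta_j(\theta),
\end{equation}
where $|v_j|\leqslant m_j$ and $v_j$ has mean zero under $Q$. We also show that, uniformly in $\theta$, the quantity $|\zeta_j|+\xi_j^2$ is at most $CD_{TV}(Q,Q')^2$, and has expectation at most $C/n$ when $Q'=Q_n$. Define
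\[
\IF(x;Q)=\sum_{j\leqslant J}\int_K\Gamma_j(\theta;Q)\,v_j(\theta,x;Q)\,d\theta .
\]
This function is uniformly bounded and has mean zero. By \eqref{eq:taylor} and \eqref{eq:V}, the left side of (a) is at most
\begin{equation}\label{eq:rem}
C\sum_{j\leqslant J}\int_K\big(|\zeta_j|+\xi_j^2\big)\,d\theta .
\end{equation}
This proves (a), even on $\mathcal B(P,r')$. For $Q\in\mathcal B(P,r)$, taking $Q'=(1-\varepsilon)Q+\varepsilon\delta_x$ and letting $\varepsilon\to0$ shows that $\IF$ is the influence function.

For (b), Lemma~\ref{lem:norm}(b) and Markov's inequality give $Q_n\in\mathcal B(P,r')$ with probability at least $1-C/\sqrt n$. On this event the remainder is at most \eqref{eq:rem} with $Q'=Q_n$. By Fubini's theorem, \eqref{eq:rem} has expectation at most $C/n$, and Markov's inequality gives (b). The last claim follows from the central limit theorem on taking $P=Q$ and $r=0$.
\end{proof}

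By equivariance, $T$ returns the centre and a multiple of the scatter matrix at every nondegenerate elliptical distribution. Its breakdown points can also be combined with the efficiency or low bias of another method, by a cross-check in the manner of \citet{HW96}. Let $T_0$ be affine equivariant. Report $T_0(Q)$ if it is defined and $\rho(T_0(Q),T(Q))\leqslant R$, and report $T(Q)$ otherwise. The result stays within distance $R$ of $T$, so it satisfies Theorems~\ref{th:main} and~\ref{th:values}.

Suppose that $T_0$ is bounded on a gross error neighbourhood of the standard normal with $\varepsilon<1/2$. For large $R$, the checked functional equals $T_0$ on that neighbourhood and its affine images. It then has the same maximum bias there, which is of interest for projection estimators such as those of \citet{MSY92}. If instead $T_0$ is the mean and covariance and $R$ is large, the checked estimator equals the classical one at normal samples with probability tending to one. We do not claim Theorem~\ref{th:clt} for these checked functionals.

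Finally, both of our constructions treat exact ties differently from near ties. Some discontinuity of this kind is unavoidable, by the usual exact fit argument. Let $S$ be an affine equivariant scatter estimator that is continuous in the coordinates of the sample and attains \eqref{eq:DG} in general position. Put $h=\lceil(n+p+1)/2\rceil$, and let the first $h$ points of $Y$ have first coordinate zero. For $X$ in general position and $g_\sigma$ as in the proof of Theorem~\ref{th:values}, equivariance and resistance to $n-h$ replacements give
\[
S_{11}(g_\sigma x_1,\dots,g_\sigma x_h,y_{h+1},\dots,y_n)=O(\sigma^2).
\]
Letting $\sigma\to0$ and then $X\to Y$ gives $S_{11}(Y)=0$. Such an estimator therefore has breakdown point at most $\max\{h-\kappa(X),0\}/n$ at any sample $X$, which is $2/100$ in the example of Section~\ref{s2}.

\section*{Appendix 1: Affine equivariance and measurability}

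An invertible affine map takes hyperplanes to hyperplanes and multiplies all distances to a given hyperplane by one positive factor. It therefore preserves $O(\pi)$, $h(\pi)$, the quorums and the index \eqref{eq:I}. Means and covariances are equivariant, so quorum PCS is equivariant.

The classes $\mathcal Z_j$, the function $u$ and the seminorm $\nps{\cdot}$ are affine invariant, and $\theta(g\mu)=g\theta(\mu)$. The matrix $M(g\theta)$ is obtained from $M(\theta)$ by a congruence that depends only on $g$, so $\rho$ is invariant. Hence $\phi_j(g\theta,gQ)=\phi_j(\theta,Q)$, and the same holds for $V_j$ and $w_j$. The map $\theta\mapsto g\theta$ has Jacobian $|\det A|^{p+2}$ and multiplies $\det S$ by $(\det A)^2$, so it preserves $d\theta$. Thus $N_j$ and $\alpha_j$ are invariant. Since $\theta\mapsto g\theta$ is affine in $(t,S)$, it commutes with the weighted average \eqref{eq:T}.

For fixed $m$, the function $\phi_j(\theta,m^{-1}\sum_i\delta_{x_i})$ of $(\theta,x_1,\dots,x_m)$ is defined by finitely many polynomial inequalities and quantifiers over real variables. By the Tarski--Seidenberg theorem it is semialgebraic, hence Borel. So $V_j(\cdot,Q)$ is Borel, and $T$ is a Borel function of a nondegenerate sample.

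\section*{Appendix 2: Proof of Equation \eqref{eq:V}}

Fix $j$ and $\theta$, and put $m=m_j$. The kernel $f(x_1,\dots,x_m)=\phi_j(\theta,m^{-1}\sum_i\delta_{x_i})$ is symmetric and takes values in $[0,1]$. With $\nu=Q'-Q$,
\[
\xi_j(\theta)=\sum_{k=1}^m\binom mkU_k,\qquad U_k=\int f\,d\nu^{\otimes k}\,dQ^{\otimes(m-k)} .
\]
The first term equals $\int v_j\,dQ'$, where
\[
v_j(\theta,x;Q)=m\Big(\int f(x,\cdot)\,dQ^{\otimes(m-1)}-V_j(\theta,Q)\Big).
\]
This function is bounded by $m$ and has mean zero under $Q$. Let $\zeta_j$ be the sum of the terms with $k\geqslant2$. Since $|U_k|\leqslant(2D_{TV}(Q,Q'))^k$, we have $|\zeta_j|+\xi_j^2\leqslant CD_{TV}(Q,Q')^2$.

For $Q'=Q_n$ we use the classical moment bound for von Mises statistics. Put
\[
f_k(x_1,\dots,x_k)=\int f\,d(\delta_{x_1}-Q)\cdots d(\delta_{x_k}-Q)\,dQ^{\otimes(m-k)} .
\]
Then $|f_k|\leqslant2^k$, and $f_k$ integrates to zero under $Q$ in each argument. Also,
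\[
U_k=n^{-k}\sum_{i_1,\dots,i_k}f_k(x_{i_1},\dots,x_{i_k}).
\]
In the expansion of $\mathbb EU_k^2$, a term vanishes if some index occurs exactly once among the $2k$ indices. The other terms involve at most $k$ distinct indices, so there are at most $Cn^k$ of them. Hence $\mathbb EU_k^2\leqslant Cn^{-k}$. It follows that $\mathbb E(|\zeta_j|+\xi_j^2)\leqslant C/n$, with $C$ depending only on $m$.

\end{document}
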